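\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,tcolorbox}
\usepackage[small]{titlesec}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\CC}{\textsf{Congested Clique}\xspace}
\newcommand{\LOCAL}{\textsf{LOCAL}\xspace}
\newcommand{\Split}{\textsf{Split}\xspace}
\newcommand{\Trim}{\textsf{Trim}\xspace}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{Fast MIS and Maximal Matching in the Congested Clique on\\
Sparse or Low-Independence Graphs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censor-Hillel, Even, Flin and Halld\'orsson proved that a maximal independent
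set (MIS) and a maximal matching (MM) of an $n$-vertex graph can be found in
$O(1)$ rounds of the \CC, with high probability, under any one of the following
conditions:
\begin{itemize}
\item its average degree $d$ satisfies $d\le 2^{O(\sqrt{\log n})}$;
\item its neighborhood independence number $\beta$ satisfies
      $\beta\le 2^{O(\sqrt{\log n})}$;
\item its independence number $\alpha$ satisfies $\alpha\le n/d^{\mu}$ for a
      constant $\mu>0$.
\end{itemize}
We give a short proof of this theorem, including its round bounds for larger
values of the parameters. One algorithm, built on a random coloring of the
vertices, covers both problems and all three conditions. The only results used
without proof are Lenzen's routing theorem and three standard concentration
inequalities. In particular, a one-page argument replaces the degree reduction
for matchings of Behnezhad, Hajiaghayi and Harris, on which the original proof
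depends.
\end{abstract}

\section{Introduction}

A maximal independent set (MIS) or a maximal matching (MM) can be built by one
greedy scan of a graph, but it is much less clear how quickly the vertices can
build one together. In the \CC, each of the $n$ vertices is a processor, called
a node, that initially knows its incident edges. In each round, every two nodes
may exchange $O(\log n)$ bits. For graphs of maximum degree $\Delta$, both
problems can be solved in $O(\log\log\Delta)$ rounds \cite{GGK18,Kon18,BHH19}.
To our knowledge, no constant-round algorithm is known for general graphs.

Censor-Hillel, Even, Flin and Halld\'orsson \cite{CEFH25} found three parameters
that can bring the number of rounds down to a constant. These are the average
degree $d$, the size $\alpha$ of a largest independent set, and the
\emph{neighborhood independence number} $\beta$, which is the largest size of an
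independent set whose vertices have a common neighbor. Their proof builds on the
degree reductions of \cite{GGK18,BHH19} and on a fast algorithm for the \LOCAL
model \cite{Gha16,GG23}. It then gives one argument for $d$, one for $\alpha$,
and two for $\beta$, one per problem. We show that their bounds can be proved
directly, without these earlier algorithms.

\paragraph{Our Results.}
Write $\log^+x=\log\max\{1,x\}$. We prove a single bound that involves all three
parameters.

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
There is a randomized \CC algorithm that, on any $n$-vertex graph with at least
one edge, computes an MIS (an MM) with high probability in
\[
O\left(1+\log^+\frac{\log\min\{d,\beta\}}{\sqrt{\log n}+\log(n/\alpha)}\right)
\]
rounds. The algorithm need not know $\alpha$ or $\beta$.
\end{theorem}
\end{tcolorbox}

The denominator is at least $\sqrt{\log n}$, and it is at least $\mu\log d$ when
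$\alpha\le n/d^\mu$. So Theorem~\ref{thm:main} contains the main result of
\cite{CEFH25} with all of its tradeoffs.

\begin{corollary}[{\cite[Theorems 3.5, 4.1, 4.4 and 4.6]{CEFH25}}]
With high probability, MIS and MM can be solved in the \CC within each of the
following numbers of rounds:
\begin{enumerate}
\item $O(1+\log^+(\log d/\sqrt{\log n}))$;
\item $O(1+\log^+(\log\beta/\sqrt{\log n}))$;
\item $O(1+\log^+(1/\mu))$, provided that $\alpha\le n/d^\mu$, where
      $\mu=\mu(n)>0$.
\end{enumerate}
\end{corollary}

The paper \cite{CEFH25} also constructs graphs on which certain sampling
algorithms need $\Omega(\log\log n)$ iterations. That is a separate result,
which we neither use nor reprove.

\subsection{Technical Overview}

We keep the plan of \cite{CEFH25}: extend a partial solution until the remaining
graph has small degrees, and then simulate a local algorithm. Our basic step
lets each vertex $v$ pick a random color from $\{1,\dots,k_v\}$. For MIS we run
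the greedy algorithm on the first color class, and for MM we run it on every
class.

\paragraph{Average degree.}
Here all $k_v$ equal the same $k$, and the difficult case is MM. Behnezhad,
Hajiaghayi and Harris \cite{BHH19} count the unmatched neighbors of a vertex $v$
in a given class. This count is zero in the class of $v$ if $v$ is unmatched, so
it suffices to show that its variance is small. They do this with the
Efron--Stein inequality, after bounding the number of vertices that can
influence the count. That bound uses a random edge order, edge subsampling, and
a theorem on the query complexity of random greedy matching \cite{YYI09}.

We add up the variances of all vertices first. Inserting a vertex into a class
changes the unmatched set of that class in exactly one vertex. Wherever that
vertex lies, at most $\Delta$ of the counts change. The variances therefore sum
to at most $n\Delta/k$, for any fixed edge order, and no analysis of influences
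is needed.

\paragraph{Neighborhood independence.}
Here we take $k_v\approx\sqrt{\deg(v)}$. After one step, each remaining vertex
$v$ has $O(\beta k_v\log n)$ remaining neighbors $u$ with $k_u\le k_v$. For MIS
this follows from the sampling lemma used in \cite{CEFH25}. For MM it holds for
every coloring, because the unmatched vertices of one color are independent. A
short charging argument then bounds the number of remaining edges for both
problems. This removes the degree classes of \cite{CEFH25}, the preliminary
reduction of the maximum degree, and the separate two-stage algorithm for MM.

\paragraph{Independence number.}
As in \cite{CEFH25}, we use that an induced subgraph of maximum degree $\Delta$
has at most $\alpha\Delta^2$ edges. This enters only the analysis.

\paragraph{Small degrees.}
The local algorithm does not have to finish, since one node can collect the last
$O(n)$ edges. Luby's algorithm reaches that point soon enough. We therefore need
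neither the shattering technique nor a fast deterministic \LOCAL algorithm.

\subsection{Related Work}

\paragraph{Sampling and partitioning.}
That the greedy algorithm on a random sample lowers degrees is known from
\cite{ACG15,GGK18,Kon18} for MIS and from \cite{LMSV11,BHH19} for MM. Sampling
with probability $1/\sqrt{\deg(v)}$ was used for ruling sets in \cite{CKPU23}
and for MIS in \cite{CEFH25}. Random vertex partitions were applied to matchings
in \cite{CLM18}. The counts described above, the stability of greedy matching
(Claim~\ref{cl:stable}) and the use of Efron--Stein all come from \cite{BHH19}.
Our change is in how the variances are bounded and used.

\paragraph{Bounded neighborhood independence.}
The double counting of the edges that leave an independent set is standard, and
appears in \cite{AS19,CEFH25}.

\paragraph{Simulating local algorithms.}
Lemma~\ref{lem:ball} is a variant of the opportunistic routing of Chechik and
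Zhang \cite{CZ22}, which \cite{CEFH25} use for the same purpose; see
\cite{CFG19} for an earlier simulation of this kind. Lemma~\ref{lem:luby} is the
analysis by M\'etivier et al.\ \cite{MRSZ11} of Luby's algorithm \cite{Lub86},
adapted to short priorities. Stopping a local algorithm early and collecting the
remaining edges appears in \cite{CPS16,Gha17}. We include proofs of all these
ingredients.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and treats small maximum degree.
Section~\ref{sec:reduce} proves the degree reduction. Section~\ref{sec:indep}
brings in $\alpha$ and $\beta$ and proves Theorem~\ref{thm:main}.
Appendix~\ref{app} states the concentration inequalities.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The input graph is $G$, with vertex set $\{1,\dots,n\}$, and $n,d,\alpha,\beta$
always refer to $G$. For a graph $H$, we write $e(H)$ for its number of edges,
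$\Delta(H)$ for its maximum degree, and $N_H(v)$ for the set of neighbors of
$v$. We put
\[
\rho(H)=\max\{1,\,e(H)/n\}.
\]
Logarithms are binary. An event holds \emph{with high probability} (w.h.p.) if
it fails with probability at most $n^{-c}$, where $c$ is any prescribed
constant; hidden constants may depend on $c$. We take union bounds over
polynomially many such events without comment. We assume that $n$ exceeds a
suitable constant, as otherwise one node can collect $G$.

A vertex is \emph{covered} by an independent set if it belongs to the set or has
a neighbor in it. Our algorithm grows an independent set (a matching). The
\emph{residual graph} is the subgraph of $G$ induced by the uncovered
(unmatched) vertices. Adding any MIS (MM) of the residual graph gives a solution
for $G$. All $n$ nodes keep communicating throughout. After each step they
broadcast their status and their residual degree, so that all nodes know $V(H)$,
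$\rho(H)$ and $\Delta(H)$ for the current residual graph $H$.

The \emph{greedy} MIS (matching) is obtained by scanning the vertices (edges)
and taking each one that does not conflict with an earlier choice. Unless stated
otherwise, the order is fixed in advance. Matchings of $H$ are the independent
sets of its line graph, and the two greedy algorithms correspond.

\begin{theorem}[Lenzen \cite{Len13}]\label{thm:lenzen}
If each node is the source and the destination of $O(n)$ messages of $O(\log n)$
bits, then all messages can be delivered in $O(1)$ rounds.
\end{theorem}

\subsection{Small Maximum Degree}

\begin{proposition}\label{prop:low}
If the residual graph $H$ has $\Delta(H)\le 2^{\sqrt{\log n}/10}$, then an MIS
(MM) of $H$ can be computed in $O(1)$ rounds, w.h.p.
\end{proposition}

The proof uses two lemmas. The first lets each vertex learn its surroundings.

\begin{lemma}\label{lem:ball}
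Let $H$ have maximum degree $\Delta$, and let each edge carry an $O(\log n)$-bit
label known to its endpoints. If $r\Delta^r\le\sqrt n$, then in $O(1)$ rounds,
w.h.p., every vertex $v$ learns all labeled edges that have an endpoint at
distance less than $r$ from $v$.
\end{lemma}

\begin{proof}
Each non-isolated vertex $u$ sends to each node $x$ a uniformly random incident
edge $e_x(u)$. Node $x$ picks $t\in\{0,\dots,r-1\}$ uniformly. All choices are
independent. From each non-isolated $v$, node $x$ walks $t$ steps, leaving each
vertex $u$ along $e_x(u)$. If the walk ends at $w$, it sends $e_x(w)$ to $v$.

Fix $v$, an edge $f$ with an endpoint $w$ at distance less than $r$ from $v$,
and a shortest path from $v$ to $w$. Node $x$ sends $f$ to $v$ if $t$ is the
length of the path, each path vertex before $w$ chose the next path edge, and
$w$ chose $f$. This has probability at least $1/(r\Delta^r)\ge 1/\sqrt n$,
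independently for the $n$ nodes $x$. So $v$ misses $f$ with probability at most
$e^{-\sqrt n}$.
\end{proof}

Let $C$ be a graph of maximum degree at most $D$. In a \emph{Luby step}, each
vertex draws an independent uniform priority from $\{1,\dots,4D^2\}$. A vertex
joins the independent set if its priority is strictly below those of all its
neighbors. The covered vertices are then deleted.

\begin{lemma}\label{lem:luby}
A Luby step deletes at least $e(C)/4$ edges in expectation.
\end{lemma}

\begin{proof}
For adjacent $u$ and $v$, say that $u$ \emph{removes} $v$ if $u$ has the
strictly smallest priority in $N_C(u)\cup N_C(v)$. In that case $u$ joins and
$v$ is deleted. This set has at most $\deg u+\deg v\le 2D$ vertices, so their
priorities are distinct with probability at least $1/2$. By symmetry, $u$
removes $v$ with probability at least $1/(2(\deg u+\deg v))$. A vertex is
removed by at most one neighbor, and an edge has two endpoints. Hence the
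expected number of deleted edges is at least
\[
\frac12\sum_{v}\sum_{u\in N_C(v)}\frac{\deg v}{2(\deg u+\deg v)}
=\frac{e(C)}4. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Put $\ell=\lfloor\sqrt{\log n}/8\rfloor$, $D=2^\ell$ and $T=6\ell$. Then
$2\Delta(H)\le D$ and $D^{4T+5}\le 2^{29\ell^2}\le\sqrt n$. Let $C$ be $H$ for
MIS, and the line graph of $H$ for MM. It has maximum degree at most $D$, at
most $nD$ vertices and at most $nD^2$ edges.

We simulate $T$ Luby steps on $C$. The $T$ priorities of each vertex of $C$ are
drawn in advance (for MM, by the smaller endpoint of the edge). They form a list
of $O(\ell^2)=O(\log n)$ bits. The outcome at a vertex of $C$ is determined by
its radius-$2T$ ball in $C$ and the lists in that ball. Label each edge of $H$
with the lists of its endpoints (for MM, with its own list). By
Lemma~\ref{lem:ball} with $r=2T+1$, in $O(1)$ rounds each vertex learns enough
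to compute its own outcome (the outcomes of its edges).

Let $Y$ be the number of edges of $C$ that survive. Lemma~\ref{lem:luby} gives
$\E Y\le(3/4)^{6\ell}nD^2\le n$. Changing one list affects at most $D^{2T+1}$
vertices of $C$, so it changes $Y$ by at most $D^{2T+2}$. By bounded
differences,
\[
\Pr[Y\ge 2n]\le\exp\left(-\frac{2n^2}{nD\cdot D^{4T+4}}\right)\le e^{-2\sqrt n}.
\]
For MIS, the residual graph now has $Y$ edges. For MM it has at most $2Y+n/2$,
since at most $2Y$ of its edges meet another one and the rest form a matching.
One node collects these $O(n)$ edges by Theorem~\ref{thm:lenzen} and completes
the solution.
\end{proof}

\section{Degree Reduction by Random Coloring}\label{sec:reduce}

This section proves the following lemma for both problems.

\begin{lemma}\label{lem:reduce}
In $O(1)$ rounds, w.h.p., a partial solution with residual graph $H$ can be
extended to one whose residual graph has maximum degree
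$O(\rho(H)^{3/4}\log^2n)$.
\end{lemma}

\begin{corollary}\label{cor:iterate}
For $1\le t\le n$, applying Lemma~\ref{lem:reduce} $t$ times, starting from $H$,
leaves maximum degree $O(\rho(H)^{(3/4)^t}\log^8n)$, w.h.p.
\end{corollary}

\begin{proof}
Write the bound of the lemma as $A\rho^{3/4}$, where $1\le A=O(\log^2 n)$. Every
residual graph has $\rho\le\max\{1,\Delta\}$. By induction, both $\Delta$ and
$\rho$ are at most $A^4\rho(H)^{(3/4)^t}$ after $t$ applications.
\end{proof}

\subsection{The Coloring Step}

Call integers $(k_v)_{v\in V(H)}$ \emph{admissible} if
\[
\log n\le k_v\le n\quad\text{for all }v,
\qquad\text{and}\qquad
\sum_{uv\in E(H)}\frac1{k_uk_v}\le n.
\]

\begin{tcolorbox}[title={Algorithm 1. \Split}]
\textbf{Input:} The residual graph $H$ and admissible integers $(k_v)$.
\begin{enumerate}
\item Each $v\in V(H)$ announces an independent uniform color from
      $\{1,\dots,k_v\}$. Let $W_j$ be the set of vertices of color $j$. Node $j$
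      collects $H[W_j]$.
\item For MIS, add the greedy MIS of $H[W_1]$ to the solution. For MM, add the
      greedy matching of $H[W_j]$ for every $j$.
\end{enumerate}
\end{tcolorbox}

\begin{lemma}\label{lem:load}
\Split takes $O(1)$ rounds, w.h.p.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:lenzen}, it suffices to show that each $H[W_j]$ has $O(n)$
edges. Put $a_v=\log n+\sum_{u\in N_H(v)}1/k_u$. By the Chernoff bound, w.h.p.\
each $v$ has $O(a_v)$ neighbors in $W_j$, and then
$e(H[W_j])=O(\sum_{v\in W_j}a_v)$. This is a sum of independent terms of size
$O(n/\log n)$, and its mean is at most $\sum_va_v/k_v\le 3n$. By the Chernoff
bound again, it is $O(n)$ w.h.p.
\end{proof}

For MM we use one more step, called \Trim. It samples each edge of $H$
independently with probability $1/\rho(H)$, sends the sample to one node, and
adds the greedy matching of the sample to the solution. The sample has $O(n)$
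edges w.h.p.\ by the Chernoff bound, so \Trim also takes $O(1)$ rounds.

\begin{lemma}\label{lem:sample}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] After \Split for MIS, each residual vertex $v$ has $O(k_v\log n)$
           residual neighbors $u$ with $k_u\le k_v$.
\item[(b)] After \Trim is applied to $H$, the maximum residual degree is
           $O(\rho(H)\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sample the vertices of any graph independently, and let $S$ be the greedy MIS of
the sample. Let $X$ be a fixed set of vertices, each sampled with probability at
least $p$. Then for each integer $t\ge1$,
\begin{equation}\label{eq:sample}
\Pr[X\cap S=\emptyset\text{ and at least $t$ vertices of $X$ are uncovered}]
\le(1-p)^t.
\end{equation}
To see this, scan all vertices in the greedy order, and toss the sampling coin
of a vertex only if it is uncovered when reached. On success, it joins $S$. In
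the event of \eqref{eq:sample}, at least $t$ coins are tossed in $X$ and all of
them fail. Given the past, each fails with probability at most $1-p$.

We apply \eqref{eq:sample} with $t=\Theta(\log n/p)$. For (a), take
$X=\{u\in N_H(v):k_u\le k_v\}$ and $p=1/k_v$. For (b), work in the line graph,
let $X$ be the set of edges at a vertex $v$, and take $p=1/\rho(H)$. In both
cases $X\cap S=\emptyset$ if $v$ stays in the residual graph.
\end{proof}

\subsection{Matching Within the Color Classes}

\begin{lemma}\label{lem:match}
Let $\Delta=\Delta(H)\ge1$, and run \Split for MM with all $k_v$ equal to some
$k\ge\sqrt\Delta$. Then w.h.p.\ at most $2n\sqrt{k\Delta}$ edges remain.
\end{lemma}

For $W\subseteq V(H)$, let $U(W)$ be the set of vertices of $W$ that the greedy
matching of $H[W]$ leaves unmatched. This is an independent set.

\begin{claim}\label{cl:stable}
If $w\notin W$, then the symmetric difference of $U(W)$ and $U(W\cup\{w\})$
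consists of exactly one vertex.
\end{claim}

\begin{proof}
To compute $U(W)$, declare the vertices of $W$ free and scan all edges of $H$.
Take an edge if both its endpoints are free, after which they cease to be free.
Run this process for $W$ and for $W\cup\{w\}$ side by side. Initially the two
free sets differ in exactly one vertex. Suppose that they differ exactly in $x$
when an edge is scanned. If both runs take the edge, or neither does, they still
differ exactly in $x$. If only one run takes it, then the edge is $xy$, where
$y$ was free in both runs. Afterwards the free sets differ exactly in $y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
The new residual graph is $H[R]$, where $R=\bigcup_jU(W_j)$. Let
$Z_{v,j}=|N_H(v)\cap U(W_j)|$. By symmetry, its mean $m_v$ and its standard
deviation $\sigma_v$ do not depend on $j$.

\medskip\noindent\emph{The sum of the variances.}
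The counts $Z_{v,1}$ are functions of the independent indicators of the events
$w\in W_1$. Resampling one indicator changes it with probability at most $2/k$.
If it changes, then by Claim~\ref{cl:stable} exactly one vertex enters or leaves
$U(W_1)$. The counts of its at most $\Delta$ neighbors change by one, and no
other count changes. Summing the Efron--Stein inequality over $v$ therefore
gives
\begin{equation}\label{eq:var}
\sum_v\sigma_v^2\le\frac12\cdot n\cdot\frac2k\cdot\Delta=\frac{n\Delta}k.
\end{equation}

\medskip\noindent\emph{The probability of staying unmatched.}
The sets $W_j\setminus\{v\}$ are identically distributed and are independent of
the color of $v$. Hence $\Pr[v\in R]=\Pr[v\in U(W_1\cup\{v\})]$. Suppose that
the latter event occurs. Then the independent set $U(W_1\cup\{v\})$ contains no
neighbor of $v$. Neither does $U(W_1\setminus\{v\})$, which by
Claim~\ref{cl:stable} is the same set without $v$. So $Z_{v,1}=0$, whether or
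not $v\in W_1$. It follows that
\begin{equation}\label{eq:unmatched}
m_v\Pr[v\in R]\le m_v\Pr[Z_{v,1}=0]\le\E|Z_{v,1}-m_v|\le\sigma_v.
\end{equation}

\medskip\noindent\emph{The number of remaining edges.}
We have
\[
2e(H[R])=\sum_{v\in R}\sum_{j=1}^kZ_{v,j}
\le\sum_{v\in R}km_v+\sum_{v\in V(H)}\sum_{j=1}^k|Z_{v,j}-m_v|.
\]
By \eqref{eq:unmatched}, each of the two terms on the right has expectation at
most $k\sum_v\sigma_v$. By Cauchy--Schwarz and \eqref{eq:var},
\[
\E\,e(H[R])\le k\sum_v\sigma_v\le k\sqrt{n\cdot n\Delta/k}=n\sqrt{k\Delta}.
\]
Finally, recoloring one vertex changes $R$ in at most two vertices, by
Claim~\ref{cl:stable}, and so changes $e(H[R])$ by at most $2\Delta$. By bounded
differences, $e(H[R])$ exceeds $2n\sqrt{k\Delta}$ with probability at most
$\exp(-nk/(2\Delta))\le\exp(-\sqrt n/2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduce}}

Let $\rho=\rho(H)$ and $k=\lceil\sqrt\rho\,\log n\rceil$. Setting all $k_v=k$ is
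admissible for $H$ and for each of its subgraphs.

For MIS, run \Split. By Lemma~\ref{lem:sample}(a), the maximum degree becomes
$O(\sqrt\rho\,\log^2n)$.

For MM, run \Trim, \Split and \Trim, each on the current residual graph, and
stop if no edge is left. By Lemma~\ref{lem:sample}(b), the first step leaves
maximum degree $\Delta=O(\rho\log n)$, so $\Delta\le k^2$. By
Lemma~\ref{lem:match}, the second leaves at most
$2n\sqrt{k\Delta}=O(n\rho^{3/4}\log n)$ edges. By Lemma~\ref{lem:sample}(b), the
third leaves maximum degree $O(\rho^{3/4}\log^2n)$. \qed

\section{Sparsity from Small Independent Sets}\label{sec:indep}

A single call to \Split, with numbers of colors that depend on the degrees,
turns a bound on $\beta$ into a bound on the number of edges.

\subsection{Neighborhood Independence}

\begin{lemma}\label{lem:beta}
The integers $k_v=\lceil\sqrt{\deg_G(v)}+\log n\rceil$ are admissible for $G$.
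For either problem, running \Split on $G$ with these integers leaves a residual
graph $H$ with $\rho(H)=O(\beta^3\log^4n)$, w.h.p.
\end{lemma}

\begin{proof}
Admissibility follows from
\[
\sum_{uv\in E(G)}\frac1{k_uk_v}
\le\frac12\sum_{uv\in E(G)}\left(\frac1{k_u^2}+\frac1{k_v^2}\right)
=\frac12\sum_v\frac{\deg_G(v)}{k_v^2}\le\frac n2.
\]

We claim that w.h.p.\ each $v\in V(H)$ has at most $sk_v$ neighbors $u$ in $H$
with $k_u\le k_v$, where $1\le s=O(\beta\log n)$. For MIS this is
Lemma~\ref{lem:sample}(a). For MM, these neighbors have colors in
$\{1,\dots,k_v\}$. The unmatched vertices of one color are independent, so at
most $\beta$ of them are adjacent to $v$. This proves the claim.

Order $V(H)$ by non-increasing $k_v$, and direct each edge of $H$ toward its
later endpoint. By the claim, $v$ has out-degree at most $sk_v$. Let $I$ be the
greedy MIS of $H$ in this order. Each vertex of $H$ belongs to $I$ or is an
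out-neighbor of a vertex of $I$. A vertex $v\in I$ and its out-neighbors are at
most $2sk_v$ vertices, each of out-degree at most $sk_v$. Hence
\[
e(H)\le2s^2\sum_{v\in I}k_v^2
=O\Bigl(s^2\sum_{v\in I}\bigl(\deg_G(v)+\log^2n\bigr)\Bigr).
\]
The set $I$ is independent in $G$, so each vertex of $G$ has at most $\beta$
neighbors in $I$. Thus $\sum_{v\in I}\deg_G(v)\le\beta n$, and
$e(H)=O(\beta^3n\log^4n)$.
\end{proof}

The corresponding edge bounds in \cite{CEFH25} are linear in $\beta$. The
exponent does not affect the round bound, which depends only on the order of
$\log\beta$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{tcolorbox}[title={Algorithm 2. MIS or MM}]
\begin{enumerate}
\item Run \Split on $G$ with $k_v=\lceil\sqrt{\deg_G(v)}+\log n\rceil$.
\item While the maximum residual degree exceeds $2^{\sqrt{\log n}/10}$, apply
      Lemma~\ref{lem:reduce}.
\item Complete the solution by Proposition~\ref{prop:low}.
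\end{enumerate}
\end{tcolorbox}

All statements below hold w.h.p. Steps 1 and 3 take $O(1)$ rounds, as does each
iteration of Step 2. It remains to count the iterations. Put
\[
\gamma=\min\{d,\beta\}
\qquad\text{and}\qquad
L=\sqrt{\log n}+\log(n/\alpha),
\]
and let $H_t$ be the residual graph after Step 1 and $t$ iterations.

Trivially $\rho(H_0)\le\max\{1,d\}$. Together with Lemma~\ref{lem:beta}, this
gives $\log\rho(H_0)=O(\log^+\gamma+L)$. So we can choose a positive integer
\[
t=O\left(1+\log^+\frac{\log\gamma}L\right)
\qquad\text{with}\qquad
(3/4)^t\log\rho(H_0)\le L/2.
\]
Suppose that the loop runs at least $t$ times. By Corollary~\ref{cor:iterate},
the maximum degree $\Delta$ of $H_t$ is $O(2^{L/2}\log^8n)$. An MIS of $H_t$ has
at most $\alpha$ vertices and covers $H_t$, so $|V(H_t)|\le\alpha(\Delta+1)$.
Therefore
\[
e(H_t)\le\alpha\Delta^2=O(\alpha\,2^L\log^{16}n)
=O\bigl(n\,2^{\sqrt{\log n}}\log^{16}n\bigr),
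\]
and hence $\rho(H_t)\le2^{2\sqrt{\log n}}$. By Corollary~\ref{cor:iterate}
applied to $H_t$, the loop ends after $O(1)$ further iterations. The total
number of rounds is $O(t)$. \qed

\appendix
\section{Three Standard Inequalities}\label{app}

Let $X=(X_1,\dots,X_N)$ have independent coordinates, each with finitely many
values, and let $f$ be a real function of $X$. Proofs of the following can be
found in \cite{DP09,BLM13}.

\begin{lemma}[Chernoff]
If each $X_i$ lies in $[0,B]$ and $S=\sum_iX_i$, then $\Pr[S\ge t]\le2^{-t/B}$
for all $t\ge6\,\E S$. In particular, $S=O(\E S+B\log n)$ w.h.p.
\end{lemma}

\begin{lemma}[Bounded differences]
If changing one coordinate changes $f$ by at most $b$, then
$\Pr[f(X)\ge\E f(X)+t]\le\exp(-2t^2/(Nb^2))$ for all $t>0$.
\end{lemma}

\begin{lemma}[Efron--Stein]
Let $X^{(i)}$ be $X$ with its $i$-th coordinate replaced by an independent copy.
Then $\Var f(X)\le\frac12\sum_{i=1}^N\E\bigl[(f(X)-f(X^{(i)}))^2\bigr]$.
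\end{lemma}

\end{document}
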